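# SOLUTION SETS OF GLOBALLY REGULAR LIPSCHITZ EQUATIONS ON INFINITE-DIMENSIONAL HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $X$ be an infinite-dimensional Hilbert space and $Y$ a Hilbert space with $3\le\dim Y\le\dim X$. We prove that a nonempty closed subset of $X$ is the zero set of a Lipschitz, globally metrically regular mapping from $X$ to $Y$ if and only if its complement is dense and satisfies a John condition with centre at infinity. In particular, a regular system of infinitely many Lipschitz equations can have a hyperplane as its solution set. For regular strongly compactly Lipschitzian mappings, by contrast, a compactly epi-Lipschitz solution set forces the range to be finite dimensional.

## 1. INTRODUCTION

By the theorems of Ljusternik [12] and Graves [8], a $C^1$ mapping $g:X\to Y$ between Banach spaces whose derivative at a zero $x_0$ is onto satisfies

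$$d(x,g^{-1}(y))\le\kappa\|g(x)-y\|\tag{1}$$

near $(x_0,0)$, and its zero set is tangent to the kernel of the derivative. Thus the codimension of the solution set counts the equations. In nonsmooth analysis, (1) becomes the definition of metric regularity, and the compactly epi-Lipschitz sets of Borwein and Strojwas [3] take the place of sets of finite codimension.

Jourani and Thibault [11] combine these two notions to study constraints $g(x)\in D$, with $D$ compactly epi-Lipschitz and $g$ strongly compactly Lipschitzian. For $D=\{0\}$ this allows only finitely many equations. It is natural to ask whether the same restriction follows when the compactness assumption is placed on the feasible set. Can a regular system of infinitely many Lipschitz equations have a compactly epi-Lipschitz solution set? More generally, which sets are solution sets of regular Lipschitz equations?

Lipschitz mappings satisfying (1) everywhere are the Lipschitz quotient mappings of Bates, Johnson, Lindenstrauss, Preiss, and Schechtman [1]. These authors asked whether such mappings obey the Gorelik principle [7], according to which a Lipschitz isomorphism cannot make a subspace of finite codimension small. Csörnyei [4] constructed a Lipschitz quotient mapping from $\mathbb R^3$ onto $\mathbb R^2$ which vanishes on a plane. For separable domains containing $\ell_1$, flexible constructions through metric trees are given in [10], but they do not apply to Hilbert space. Fibres have been studied for mappings of the plane [1] and for real functions on $\mathbb R^n$ [15]. For Lipschitz quotient mappings of Hilbert space onto itself, we know of no earlier description of the fibres and no example vanishing on a subspace of finite codimension.

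Our purpose is to describe all the fibres under the following assumption.

(H) *$Y$ is a Hilbert space, and the Banach space $X$ has a complemented subspace isomorphic to an infinite-dimensional Hilbert space $Z$ with $\dim Z\ge\dim Y$.*

This covers $X=Y=\ell_2$, and also $X=L_p[0,1]$, $1<p<\infty$, with $Y$ separable. Suppose that (H) holds and $\dim Y\ge3$. We prove in Theorem 5.2 that a nonempty closed set $S\subset X$ is the zero set of a Lipschitz mapping satisfying (1) on $X\times Y$ if and only if $S$ has empty interior and, for some $c>0$, every point outside $S$ is the origin of a $1$-Lipschitz curve $\gamma$ with

$$d(\gamma(t),S)\ge ct\quad\text{for all }t\ge0.$$

The condition does not involve $Y$, so the solution set carries no information about the number of equations beyond two. The statement is false for $\dim Y\le2$. In §6 we deduce that the first question has a positive answer for Lipschitz mappings, and we show that it has a negative one for strongly compactly Lipschitzian mappings.

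## 2. PRELIMINARIES

All spaces are real. We write $B_X$ and $S_X$ for the closed unit ball and the unit sphere of $X$, $\dim$ for Hilbert dimension, and $t_+=\max(t,0)$.

**Definition 2.1.** A continuous mapping $g:X\to Y$ is *metrically regular at* $x_0$ if (1) holds, for some $\kappa$, near $(x_0,g(x_0))$. It is *globally regular* if (1) holds on $X\times Y$.

**Definition 2.2** [3]. A set $S\subset X$ is *compactly epi-Lipschitz* at $x_0\in S$ if, for some $\eta>0$ and some compact $H\subset X$,

$$S\cap(x_0+\eta B_X)+t\eta B_X\subset S-tH\quad\text{for all }t\in\,]0,\eta[.$$

**Definition 2.3** (see [11]). A mapping $g:X\to Y$ is *strongly compactly Lipschitzian* at $x_0$ if

$$t^{-1}(g(x+th)-g(x))\in R(h)+\|h\|\,r(x,th)B_Y$$

for $x\in x_0+\alpha B_X$, $h\in\alpha B_X$, and $t\in\,]0,\alpha[$. Here $\alpha>0$, $R:X\rightrightarrows Y$ is upper semicontinuous with compact values, $R(0)=\{0\}$, and $r(x,h)\to0$ as $(x,h)\to(x_0,0)$.

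Besides Ekeland's variational principle [6], we use two known results.

**Theorem 2.4** (Benyamini and Sternfeld [2]). *If $Z$ is an infinite-dimensional normed space, there are $e\in S_Z$ and a Lipschitz mapping $h:[0,1]\times S_Z\to S_Z$ with $h(0,y)=y$ and $h(1,y)=e$ for all $y$.*

**Theorem 2.5** (Milyutin; see [5, 9]). *Let $g$ be a continuous mapping between Banach spaces which satisfies* (1) *everywhere, and let $f$ be $L$-Lipschitz with $\kappa L<1$. Then $g+f$ is globally regular.*

Finally, let $u,v$ be unit vectors of a Hilbert space making an angle $\alpha\le\pi/2$. Put

$$\Lambda(u,v)w=\frac{\alpha}{\sin\alpha}\big(\langle u,w\rangle v-\langle v,w\rangle u\big),$$

with $\Lambda(u,u)=0$. This operator is skew-symmetric, and $\exp\Lambda(u,v)$ is the plane rotation taking $u$ to $v$. Since $\alpha/\sin\alpha$ is a smooth function of $\cos\alpha\in[0,1]$, the mapping $\Lambda$ is Lipschitz for the Hilbert–Schmidt norm.

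## 3. SETS WITH JOHN COMPLEMENT: EXAMPLES AND PROPERTIES

From now on $S$ is a nonempty closed subset of a Banach space $X$, $\Omega=X\setminus S$, and $d(x)=d(x,S)$. The condition below is the carrot condition for unbounded John domains (compare [13]), without any connectedness requirement.

**Definition 3.1.** We say that $S$ has *John complement* if it has empty interior and there is $c>0$ such that, for each $x\in\Omega$, some $1$-Lipschitz curve $\gamma:[0,\infty[\to X$ satisfies $\gamma(0)=x$ and $d(\gamma(t))\ge ct$ for all $t$.

*Remarks.* (1) The property is unchanged by equivalent renorming, and it passes to nonempty closed subsets. For the latter assertion, let $x\in S$ lie outside the subset. Start a curve at a point of $\Omega$ very close to $x$, translate it to $x$, and replace $c$ by $c/2$.

(2) A closed convex set with empty interior has John complement. Indeed, separate $x$ from $S$ by a functional $x^*$ of norm one with $\langle x^*,x\rangle\ge\sup_Sx^*$. Then take $\gamma(t)=x+tu$, where $\|u\|=1$ and $\langle x^*,u\rangle\ge1/2$. Hence closed subsets of hyperplanes have John complement, and so do compact sets in infinite dimension.

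(3) The graph of a real Lipschitz function has John complement, as one sees by moving vertically. A sphere and a pair of parallel hyperplanes do not.

**Proposition 3.2.** *Let $Y\ne\{0\}$ be a Banach space. If a Lipschitz, globally regular mapping $g:X\to Y$ is constant on $S$, then $S$ has John complement.*

*Proof.* We may assume that $g=0$ on $S$. As $g$ is open, $S$ has empty interior. Let $L$ be a Lipschitz constant of $g$, and let $\kappa\ge1/L$ be strictly larger than a constant for which (1) holds. Fix $x\in\Omega$, and put $c=1/(2\kappa L)$ and $h=c\,d(x)/2$.

Write $g(x)=\|g(x)\|u$ with $u\in S_Y$. Starting from $x_0=x$, choose points $x_n$ with

$$\|x_n-x_{n-1}\|\le h,\qquad g(x_n)=g(x)+(nh/\kappa)u.$$

Then $d(x_n)\ge\|g(x_n)\|/L\ge2cnh$. The piecewise affine curve with $\gamma(nh)=x_n$ is $1$-Lipschitz and satisfies $d(\gamma(t))\ge2ct-h$. This is at least $ct$ for $t\ge d(x)/2$. For smaller $t$ we have $d(\gamma(t))\ge d(x)-t\ge ct$. $\square$

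Say that $\varphi:X\to\mathbb R$ *climbs at rate* $a$ if it is $1$-Lipschitz and, for all $x\in\Omega$ and $t\in\,]0,d(x)]$, there is $z$ with $\|z-x\|\le t$ and $\varphi(z)\ge\varphi(x)+at$.

**Lemma 3.3.** *If $S$ has John complement, there are $a\in\,]0,1/4]$ and a function $\rho_0$ such that $ad\le\rho_0\le d$ on $\Omega$ and both $\rho_0$ and $-d$ climb at rate $a$.*

*Proof.* Let Definition 3.1 hold with $c=4a\le1$, and put

$$\rho_0(x)=\sup_\gamma\ \inf_{t\ge0}\,[d(\gamma(t))-2at],$$

where $\gamma$ runs over the $1$-Lipschitz curves starting at $x$. Taking $t=0$ gives $\rho_0\le d$. For $x\in\Omega$, the curve of Definition 3.1 satisfies

$$d(\gamma(t))\ge(1-a)4at+a(d(x)-t)\ge a\,d(x)+2at,$$

so $\rho_0(x)\ge a\,d(x)$. Translating curves shows that $\rho_0$ is finite and $1$-Lipschitz on $X$. Given $t>0$, choose $\gamma$ within $at$ of the supremum. The curve $\gamma(t+\cdot)$ then gives $\rho_0(\gamma(t))\ge\rho_0(x)+at$.

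For $-d$, move a distance $t$ from $x$ towards a point of $S$ lying within $d(x)+t/2$ of $x$. $\square$

## 4. TWO CONSTRUCTIONS IN HILBERT SPACE

Our first proposition extracts from Hilbert space a bounded parameter which can be varied independently of the remaining coordinates. It uses the parallel transport map, which Terng and Thorbergsson [16] studied as a Riemannian submersion of Hilbert space onto a compact group (see also [14]). We apply it to the Hilbert–Schmidt orthogonal group and trivialize it over the sphere by Theorem 2.4.

**Proposition 4.1.** *Let $Z$ be an infinite-dimensional Hilbert space. Let $Q$ be a bounded closed convex set with nonempty interior in a Hilbert space $V$, where $\dim V\le\dim Z$. Then there are $C\ge1$ and $C$-Lipschitz mappings $\pi:Z\to Z$ and $\beta:Z\to Q$ such that:*

(i) *$\pi\circ\pi=\pi$, and $\|\pi(x)-x\|\le C$ for all $x$;*

(ii) *for all $x\in Z$, $z\in\pi(Z)$, and $q\in Q$ there is $x'$ with $\pi(x')=z$, $\beta(x')=q$, and*

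$$\|x'-x\|\le C\big(\|z-\pi(x)\|+\|q-\beta(x)\|\big).$$

*Proof.* Let $\mathfrak g$ be the Hilbert space of skew-symmetric Hilbert–Schmidt operators on $Z$. The space $E=L^2([0,1];\mathfrak g)$ is isometric to $Z$, so we may construct the mappings on $E$.

For $A\in E$, let $U_A$ solve $U'=AU$, $U(0)=I$. Its values are orthogonal operators. From $(U_{A'}^{-1}U_A)'=U_{A'}^{-1}(A-A')U_A$ we get

$$\|U_A(t)-U_{A'}(t)\|\le\|A-A'\|$$

in operator norm. Put

$$A*P=A+U_APU_A^{-1},\qquad P^-=-U_P^{-1}PU_P.$$

Then $U_{A*P}=U_AU_P$. Since $A\mapsto U_A$ is injective, $(E,*)$ is a group with unit $0$ and inversion $P\mapsto P^-$. Moreover $\|A*P-A\|=\|P\|=\|P^-\|$, and

$$\begin{aligned}\|A*P-A'*P'\|&\le(1+2\|P\|)\|A-A'\|+\|P-P'\|,\\ \|P^--P'^-\|&\le(1+2\|P\|)\|P-P'\|.\end{aligned}\tag{2}$$

Take $e$ and $h$ from Theorem 2.4, and define $\Sigma:E\to S_Z$ by $\Sigma(A)=U_A(1)^{-1}e$. This mapping is $1$-Lipschitz, and

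$$\Sigma(A*P)=U_P(1)^{-1}\Sigma(A).\tag{3}$$

Choose $n$ so large that the points $h_i=h(i/n,y)$ satisfy $\|h_i-h_{i-1}\|\le1$ for all $y$. Let $s(y)\in E$ equal $n\Lambda(h_{i-1},h_i)$ on $[(i-1)/n,i/n[$. Then $s:S_Z\to E$ is Lipschitz and bounded. Also $U_{s(y)}(1)y=e$, that is, $\Sigma(s(y))=y$. Replacing $s(y)$ by $s(e)^-*s(y)$ preserves these properties and gives $s(e)=0$.

Put $F=\Sigma^{-1}(e)$ and $\pi(A)=A*s(\Sigma(A))^-$. By (3), $\pi$ is a retraction onto $F$, and its displacement is bounded. The mapping $(\pi,\Sigma):E\to F\times S_Z$ is a bijection with inverse $(z,y)\mapsto z*s(y)$. Both mappings are Lipschitz by (2).

It remains to fold the sphere onto $Q$. Write $Z=\mathbb R\oplus V\oplus V'$. The mapping

$$(t,v,v')\mapsto(v,v')/(1+|t|)$$

is Lipschitz on $S_Z$ and sends each of the hemispheres $\{t\ge0\}$ and $\{t\le0\}$ in a bi-Lipschitz way onto $B_{V\oplus V'}$. A radial mapping followed by a translation sends this ball in a bi-Lipschitz way onto $Q\times B_{V'}$. Let $\beta_0:S_Z\to Q$ be the first component of the composition.

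For $y\in S_Z$ and $q\in Q$, a hemisphere containing $y$ contains a point of $\beta_0^{-1}(q)$ whose distance from $y$ is at most a constant times $\|q-\beta_0(y)\|$. Hence $\beta=\beta_0\circ\Sigma$ satisfies (ii). $\square$

We shall average such parameters over several scales. The moves of an average $q$ which can then be made at cost $O(t)$ include $q\mapsto q+t(\bar q-q)$, with $\bar q\in Q$. The next proposition shows that these moves suffice to steer a unit vector.

**Proposition 4.2.** *Let $Y$ be a Hilbert space with $\dim Y\ge3$, let $e\in S_Y$, and let $B$ be the closed unit ball of $e^\perp$. There are a Lipschitz mapping $\psi:B^4\to S_Y$ and constants $K,h_0>0$, with $Kh_0\le1$, having the following property. If $q\in B^4$, $w'\in S_Y$, and $\|w'-\psi(q)\|\le h\le h_0$, then*

$$\psi\big(q+Kh(\bar q-q)\big)=w'\quad\text{for some }\bar q\in B^4.$$

*Proof.* *Step 1: spherical polygons.* The formula

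$$\ell(\xi)=(1-\|\xi\|^2)e+\sqrt{2-\|\xi\|^2}\,\xi$$

defines a bi-Lipschitz mapping of $\{\xi\in e^\perp:\|\xi\|^2\le3/2\}$ onto $\{w\in S_Y:\langle w,e\rangle\ge-1/2\}$. For $\xi\in B$ put $T(\xi)=\exp\Lambda(e,\ell(\xi))$. For $b=(b_1,b_2,b_3)\in B^3$ put

$$v_0=e,\qquad v_i=T(b_1)\cdots T(b_i)e,\qquad U(b)=T(b_1)T(b_2)T(b_3),\qquad p(b)=v_3.$$

Then $\langle v_{i-1},v_i\rangle=1-\|b_i\|^2\ge0$. Conversely, every chain $e,v_1,v_2,v_3$ of unit vectors with nonnegative consecutive inner products arises from a unique $b$. This $b$ is found recursively and is a Lipschitz function of the chain.

We claim that there is a Lipschitz constant $L\ge1$ of $p$ with the following property. Whenever $0<s\le1/4$, $w\in S_Y$, and $|\langle w,p(b)\rangle|\le1/2$, some $\bar b\in B^3$ satisfies

$$\|\bar b-b\|\le Ls,\qquad\langle w,p(\bar b)-p(b)\rangle\ge s^2/4.\tag{4}$$

Since $\dim Y\ge3$, there is a unit vector $n$ orthogonal to $e$ and $v_3$. We choose its sign so that $\langle n,v_1+v_2\rangle\ge0$. For $i=1,2$ let $v_i'=(v_i+sn)/\|v_i+sn\|$. Then $\|v_i'-v_i\|\le2s$ and

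$$\langle e,v_1'\rangle\ge0,\qquad\langle v_1',v_2'\rangle\ge s^2/2,\qquad\langle v_2',v_3\rangle\ge0.$$

Let $O$ be the plane rotation through the angle $s^2/2$ which turns $v_3$ towards $w$. Since $\|O-I\|\le s^2/2$, the chain $e,v_1',Ov_2',Ov_3$ is admissible. Its vertices have moved by at most $3s$. The angle between $v_3$ and $w$ lies in $[\pi/3,2\pi/3]$, so $\langle w,Ov_3-v_3\rangle\ge s^2/4$. This proves (4).

*Step 2: definition of $\psi$.* Put $\omega(t)=st/(8L)+2L(t-Ls)_+$ and, for $b\in B^3$ and $w\in S_Y$,

$$N(b,w)=\sup_{\bar b\in B^3}\big[\langle w,p(\bar b)\rangle-\omega(\|\bar b-b\|)\big],\qquad\varepsilon(b,w)=N(b,w)-\langle w,p(b)\rangle.$$

Both functions are Lipschitz, and $N$ is $1$-Lipschitz in $w$. Points with $\|\bar b-b\|>2Ls$ contribute less to the supremum than $\bar b=b$. Hence $0\le\varepsilon\le2L^2s$, and $\varepsilon$ is $2L^2s$-Lipschitz in $w$. By (4),

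$$\varepsilon(b,w)\ge s^2/8\quad\text{if }|\langle w,p(b)\rangle|\le1/2.\tag{5}$$

Fix $s$ so small that $\varepsilon\le1/4$ and that, for all $(b,\xi)\in B^3\times B$, the mapping

$$w\mapsto U(b)\,\ell\big(\sqrt{1+\varepsilon(b,w)}\,\xi\big)$$

is a $\frac12$-contraction of $S_Y$. Let $\psi(b,\xi)$ be its fixed point. Then $\psi$ is Lipschitz, and $\langle\psi(b,\xi),p(b)\rangle\ge-1/4$.

On the set where $\langle w,p(b)\rangle\ge-1/2$, consider the Lipschitz mapping

$$\Xi(b,w)=\frac{\ell^{-1}(U(b)^{-1}w)}{\sqrt{1+\varepsilon(b,w)}}.$$

For $\xi\in B$, the relations $\psi(b,\xi)=w$ and $\Xi(b,w)=\xi$ are equivalent. Furthermore,

$$1-\|\Xi(b,w)\|^2=\frac{N(b,w)}{1+\varepsilon(b,w)}.\tag{6}$$

*Step 3: solving $\psi=w'$.* Let $q=(b,\xi)$, $w=\psi(q)$, and $\|w'-w\|\le h$, where $h>0$ is below a threshold independent of $q$. By (6), $N(b,w)\ge0$. Put $K_1=384L^2/s^3$. We first find $\bar b\in B^3$ such that $b'=b+K_1h(\bar b-b)$ satisfies

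$$N(b',w')\ge(1-4h)N(b,w)+h.\tag{7}$$

If $\langle w,p(b)\rangle>1/2$, then $N(b,w)>1/2$, and $\bar b=b$ will do. Otherwise choose $\bar b$ within $h$ of the supremum defining $N(b,w)$. For $h\le s^2/16$, (5) gives $\|\bar b-b\|\ge s^2/(16L)$. The slope of $\omega$ is at least $s/(8L)$, so

$$\omega(\|\bar b-b'\|)\le\omega(\|\bar b-b\|)-3h.$$

Thus $N(b',w')\ge N(b,w)+h$, and (7) holds again.

For small $h$ the point $\xi'=\Xi(b',w')$ is defined. Write $\mu=1-\|\xi\|^2$ and $\mu'=1-\|\xi'\|^2$. By (6), (7), and the Lipschitz continuity of $\varepsilon$ and $\Xi$, there is a constant $K_2$ with

$$\mu'\ge(1-K_2h)\mu+h/2,\qquad\|\xi'-\xi\|\le K_2h.$$

Let $K=\max(K_1,K_2,2K_2^2)$, $t=Kh$, and $\bar\xi=\xi+(\xi'-\xi)/t$. Since $2\langle\xi,\xi'-\xi\rangle\le\mu-\mu'$,

$$\|\bar\xi\|^2\le1-\mu+\frac{\mu-\mu'}t+\frac{\|\xi'-\xi\|^2}{t^2}\le1-\mu+\frac{K_2}K\mu-\frac1{2K}+\frac{K_2^2}{K^2}\le1.$$

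So $\bar q=(b+(K_1/K)(\bar b-b),\bar\xi)$ belongs to $B^4$. For $t\le1$, the point $q+t(\bar q-q)=(b',\xi')$ also belongs to $B^4$, and $\psi(b',\xi')=w'$. $\square$

## 5. METRIC REGULARITY

Assume (H), let $\dim Y\ge3$, and let $S$ have John complement. Fix $\psi$ as in Proposition 4.2, and apply Proposition 4.1 to $Q=B^4\times[0,1]$. After renorming, $X$ is the $\ell_2$-sum of a Banach space $X'$ and of copies $Z_j$, $j\in\mathbb Z$, of $Z$. We write $x_j$ for the component of $x$ in $Z_j$. As in an example of [1], each scale will use its own summand.

Take $a$ and $\rho_0$ from Lemma 3.3, and put

$$c=\frac a{2C},\qquad\lambda=\frac a{800C^2},\qquad\beta_j(x)=\beta\Big(\frac{x_j}{\lambda2^j}\Big).$$

Let $\Pi_k:X\to X$ replace $x_j$ by $\lambda2^j\pi(x_j/(\lambda2^j))$ for every $j\le k$ and leave the other components unchanged. It is a $C$-Lipschitz retraction with $\|\Pi_kx-x\|\le2C\lambda2^k$.

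Let $D_k(x,z)$ be the infimum of the lengths of paths in $\Pi_k(X)$ joining $\Pi_kx$ to $\Pi_kz$. This is a pseudometric, and

$$\|x-z\|-4C\lambda2^k\le D_k(x,z)\le C\|x-z\|.\tag{8}$$

The following lemma modifies a climbing function so that it ignores the parameters of small scale and can be increased without changing them.

**Lemma 5.1.** *Let $\varphi$ climb at rate $a$. There is a $3C$-Lipschitz function $\tilde\varphi$ on $\Omega$, with $\varphi\le\tilde\varphi\le\varphi+d/5$, such that for every $x\in\Omega$:*

(i) *if $\|x'-x\|\le d(x)/2$ and $\Pi_kx'=\Pi_kx$ whenever $2^k\ge d(x)/8$, then $\tilde\varphi(x')=\tilde\varphi(x)$;*

(ii) *for each $s\in\,]0,\lambda d(x)]$ there is $x'$ with*

$$\|x'-x\|\le Cs,\qquad\tilde\varphi(x')\ge\tilde\varphi(x)+cs/2,$$

*and $\beta_j(x')=\beta_j(x)$ whenever $2^j\le d(x)/8$.*

*Proof.* For $z\in\Omega$, let $k(z)$ be the integer with $2^{k(z)}\le d(z)<2^{k(z)+1}$. Put

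$$\varphi_z(x)=\varphi(z)-cD_{k(z)}(x,z)-2\big(D_{k(z)}(x,z)-d(z)/20\big)_+,\qquad\tilde\varphi=\sup_{z\in\Omega}\varphi_z.$$

Each $\varphi_z$ is $3C$-Lipschitz, and $\varphi_x(x)=\varphi(x)$. Since $4C\lambda\le1/20$, (8) yields

$$\varphi_z(x)\le\varphi(x)-\|x-z\|+\tfrac15d(z)\le\varphi(x)+\tfrac15d(x)-\tfrac45\|x-z\|.$$

This gives the bounds on $\tilde\varphi$. It also shows that $\varphi_z(x)\ge\varphi(x)$ forces $\|x-z\|\le d(x)/4$, and hence

$$\tfrac38d(x)<2^{k(z)}\le\tfrac54d(x).\tag{9}$$

Only such $z$ matter in the supremum. Applying this observation at $x$ and at $x'$ proves (i).

For (ii), let $t=d(x)/(40C)$, and choose $z$ with $\|z-x\|\le t$ and $\varphi(z)\ge\varphi(x)+at$. Then $D_{k(z)}(x,z)\le Ct\le d(z)/20$, so

$$\tilde\varphi(x)\ge\varphi(x)+at/2=\varphi(x)+10C\lambda d(x).$$

Now choose a new $z$ with $\varphi_z(x)\ge\tilde\varphi(x)-cs/4$, and write $k=k(z)$. Then $\varphi_z(x)\ge\varphi(x)+9C\lambda d(x)$. Therefore (9) holds and $\|x-z\|\ge9C\lambda d(x)$. By (8), $D_k(x,z)\ge4C\lambda d(x)\ge s$.

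Take a path in $\Pi_k(X)$ from $\Pi_kx$ to $\Pi_kz$ of length at most $D_k(x,z)+s/4$, and let $u$ be its point at arc length $s$. Apply Proposition 4.1(ii) in each $Z_j$ with $j\le k$, and take the remaining components from $u$. We obtain $x'$ with $\Pi_kx'=u$, $\|x'-x\|\le Cs$, and $\beta_j(x')=\beta_j(x)$ for $j\le k$. As $D_k(x',z)\le D_k(x,z)-3s/4$,

$$\tilde\varphi(x')\ge\varphi_z(x)+3cs/4\ge\tilde\varphi(x)+cs/2.\qquad\square$$

We can now prove the main result.

**Theorem 5.2.** *Assume* (H) *and $\dim Y\ge3$. For a nonempty closed set $S\subset X$, the following are equivalent:*

(a) *$S=g^{-1}(0)$ for some Lipschitz, globally regular $g:X\to Y$;*

(b) *every Lipschitz mapping $f:X\to Y$ agrees on $S$ with a Lipschitz, globally regular mapping;*

(c) *some Lipschitz, globally regular mapping from $X$ to $Y$ is constant on $S$;*

(d) *$S$ has John complement.*

*Proof.* If (a) holds, then $f+ng$ is globally regular for large $n$ by Theorem 2.5, which gives (b). Clearly (b) implies (c), and (c) implies (d) by Proposition 3.2. We assume (d) and use the notation introduced above.

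*Step 1: the mapping.* Apply Lemma 5.1 to $\rho_0$ and to $-d$, and put $\rho=\tilde\rho_0$ and $\delta=-\widetilde{(-d)}$. On $\Omega$ we have

$$ad\le\rho\le2d,\qquad\tfrac45d\le\delta\le d,\qquad\tfrac a2d\le\rho-\tfrac a2\delta\le2d.$$

Let $c_1=ac/4$ and fix $m\ge144C^2/c_1$. For $x\in\Omega$ define

$$(q(x),\theta(x))=\frac1m\int_{\log_2\delta(x)-m-5}^{\log_2\delta(x)-5}\beta_{\lceil u\rceil}(x)\,du\ \in B^4\times[0,1].\tag{10}$$

The indices $j$ occurring in (10) satisfy

$$2^{-m-5}\delta(x)\le2^j\le\delta(x)/16.\tag{11}$$

Finally put

$$r=(1-\theta)\tfrac a2\delta+\theta\rho,\qquad\sigma=\psi\circ q,\qquad g=r\sigma\ \text{ on }\Omega,\qquad g=0\ \text{ on }S.$$

Then

$$\tfrac{2a}5d\le\|g\|\le2d,\tag{12}$$

so $g^{-1}(0)=S$. Below, $M$ denotes various constants independent of the points considered.

Suppose that $x\in\Omega$ and $\|x'-x\|\le d(x)/2$. Since $\beta_j$ is $C/(\lambda2^j)$-Lipschitz and $Q$ is bounded, (10) and (11) give

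$$\|\sigma(x')-\sigma(x)\|+|\theta(x')-\theta(x)|\le M\|x'-x\|/d(x).\tag{13}$$

Hence $\|g(x')-g(x)\|\le M\|x'-x\|$. For all other pairs, (12) gives $\|g(x)\|+\|g(x')\|\le10\|x'-x\|$. Thus $g$ is Lipschitz on $X$.

*Step 2: moving the parameters.* Let $x\in\Omega$, $\bar q\in B^4$, and $t\in\,]0,1]$. For each $j$ occurring in (10), write $\beta_j(x)=(q_j,\theta_j)$. By Proposition 4.1(ii), we can change $x_j$ so that this value becomes $(q_j+t(\bar q-q_j),\theta_j)$ while $\pi(x_j/(\lambda2^j))$ stays fixed. By (11), the resulting point satisfies

$$\|x'-x\|\le Mt\,d(x).$$

If $t$ is below a fixed threshold, Lemma 5.1(i) shows that $\rho$ and $\delta$ are unchanged. The interval of integration in (10) is therefore unchanged, and

$$q(x')=q(x)+t(\bar q-q(x)),\qquad r(x')=r(x).\tag{14}$$

In the same way, and at the same cost, we can replace $\theta(x)$ by $\theta(x)+t(\bar\theta-\theta(x))$, for $\bar\theta=0$ or $1$, without changing $\rho$ and $\delta$.

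*Step 3: moving the norm.* We claim that, for $h>0$ with $h/d(x)$ below a fixed threshold, $r$ takes both values $r(x)\pm h$ on $x+MhB_X$. By the intermediate value theorem, it suffices to raise and to lower $r$ by at least $h$ in this ball.

If $\theta(x)\le1-1/m$, Step 2 with $\bar\theta=1$ and $t=2mh/(a\,d(x))$ raises $r$ by at least $h$. If $\theta(x)\ge1/m$, the choice $\bar\theta=0$ lowers it by at least $h$.

To raise $r$ when $\theta(x)>1-1/m$, apply Lemma 5.1(ii) to $\rho$ with $s=4h/c_1$. By (11), every $\beta_j$ occurring in (10) at $x$ or at $x'$ has the same value at the two points. Only the interval of integration moves, so

$$|\theta(x')-\theta(x)|\le\frac1m|\log_2\delta(x')-\log_2\delta(x)|\le\frac{11C^2s}{m\,d(x)}.$$

Write $\Delta$ for increments from $x$ to $x'$. Then

$$\Delta r=\theta(x)\Delta\rho+(1-\theta(x))\tfrac a2\Delta\delta+\big(\rho(x')-\tfrac a2\delta(x')\big)\Delta\theta.\tag{15}$$

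The first term is at least $c_1s/2$. The absolute values of the other two are at most $3C^2s/m$ and $33C^2s/m$. By the choice of $m$, $\Delta r\ge c_1s/4=h$.

To lower $r$ when $\theta(x)<1/m$, apply Lemma 5.1(ii) to $-\delta$ with the same $s$. Now the second term of (15) is at most $-c_1s/2$, while the first and third have absolute values at most $3C^2s/m$ and $33C^2s/m$. Thus $\Delta r\le-h$, and the claim is proved.

*Step 4: local solvability.* Let $x\in\Omega$ and $y\in Y$, with $h=\|y-g(x)\|$ small compared with $d(x)$. Step 3 gives $x'$ with $\|x'-x\|\le Mh$ and $r(x')=\|y\|$. By (12) and (13),

$$\big\|\,y/\|y\|-\sigma(x')\big\|\le Mh/d(x).$$

Proposition 4.2 and (14), applied at $x'$, give $x''$ with $\|x''-x'\|\le Mh$, $r(x'')=\|y\|$, and $\sigma(x'')=y/\|y\|$. Hence there is $\kappa_0$, independent of $x$, such that

$$g(x)+hB_Y\subset g(x+\kappa_0hB_X)\quad\text{for }x\in\Omega\text{ and all sufficiently small }h>0.\tag{16}$$

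*Step 5: the global estimate.* Suppose first that $\|g(x)-y\|<\|y\|$. Ekeland's principle gives $\bar x$ such that

$$\|g(\bar x)-y\|+\frac{\|\bar x-x\|}{2\kappa_0}\le\|g(x)-y\|$$

and $\bar x$ minimizes $\|g(\cdot)-y\|+\|\cdot-\bar x\|/(2\kappa_0)$. The inequality shows that $g(\bar x)\ne0$, so $\bar x\in\Omega$. If $g(\bar x)\ne y$, then (16) lets us move $g(\bar x)$ towards $y$ and contradict minimality. Thus $g(\bar x)=y$ and $\|\bar x-x\|\le2\kappa_0\|g(x)-y\|$.

Now let $x\in\Omega$ and $y\ne0$ be arbitrary. Join $g(x)$ to $y$ by a path in $Y\setminus\{0\}$ of length at most $2\|g(x)-y\|$. Cut it into pieces shorter than its distance from $0$, and apply the preceding paragraph to each piece in turn. This gives (1) with $\kappa=4\kappa_0$. The estimate extends to $x\in S$ because $\Omega$ is dense. For $y=0$, (12) gives (1) with $\kappa=5/(2a)$. So $g$ is globally regular, and (a) holds. $\square$

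*Remark.* For $\dim Y=1$ or $2$, conditions (b), (c), and (d) remain equivalent, since we may compose a mapping onto $\mathbb R^3$ with a projection. Condition (a), however, fails for $S=\{0\}$.

For $Y=\mathbb R$, this is because $X\setminus\{0\}$ is connected. For $Y=\mathbb C$, suppose that $g$ satisfies (a). Then $|g(x)|$ is comparable to $\|x\|$, and $g$ has a continuous argument $\alpha$ on the simply connected set $X\setminus\{0\}$. The set $\{|g|=1\}$ lies in an annulus of finite intrinsic diameter, on which $\alpha$ is locally Lipschitz with a uniform constant. So $\alpha$ is bounded on this set. On the other hand, for a fixed small $h>0$, regularity lets us pass from any point $x$ of the set to a nearby $x'$ with $g(x')=e^{ih}g(x)$. Then $\alpha(x')=\alpha(x)+h$, and repeating this gives a contradiction.

## 6. APPLICATION TO COMPACTLY EPI-LIPSCHITZ FEASIBLE SETS

We return to the first question of the introduction. For the class of mappings used in [11], the count of equations survives.

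**Proposition 6.1.** *Let $X$ and $Y$ be Banach spaces. Let $g:X\to Y$ be strongly compactly Lipschitzian and metrically regular at a zero $x_0$. If $g^{-1}(0)$ is compactly epi-Lipschitz at $x_0$, then $Y$ is finite dimensional.*

*Proof.* Take $\eta,H$ from Definition 2.2 and $\alpha,R,r$ from Definition 2.3. Choose $n\ge1$ with $H\subset n\alpha B_X$. The set $nR(H/n)$ is compact, since $R$ is upper semicontinuous with compact values.

By regularity there is $\varepsilon>0$ with $t\varepsilon B_Y\subset g(x_0+t\eta B_X)$ for small $t>0$. Given $y\in\varepsilon B_Y$, choose $x\in x_0+t\eta B_X$ with $g(x)=-ty$, and then $h\in H$ with $g(x+th)=0$. Definition 2.3, applied with $nt$ and $h/n$, gives

$$y=t^{-1}(g(x+th)-g(x))\in nR(H/n)+\|h\|\,r(x,th)B_Y.$$

Letting $t\downarrow0$, we obtain $\varepsilon B_Y\subset nR(H/n)$. Hence $B_Y$ is compact. $\square$

For Lipschitz mappings it fails, already in Hilbert space.

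**Corollary 6.2.** *Let $X$ be an infinite-dimensional Hilbert space and $S$ a closed hyperplane of $X$.*

(i) *There is a Lipschitz, globally regular mapping $g:X\to X$ with $g^{-1}(0)=S$. Its zero set is compactly epi-Lipschitz at every point, and $g$ is strongly compactly Lipschitzian at no point of $S$.*

(ii) *Every Lipschitz mapping from $S$ to $X$ extends to a Lipschitz, globally regular mapping of $X$ onto itself.*

*Proof.* The set $S$ has John complement, and it satisfies Definition 2.2 with $H$ a segment orthogonal to $S$. So (i) follows from Theorem 5.2 and Proposition 6.1. For (ii), compose the given mapping with the orthogonal projection onto $S$ and apply Theorem 5.2(b). $\square$

In particular, the Gorelik principle fails for Lipschitz quotient mappings of Hilbert space onto itself.

## REFERENCES

1. S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss, and G. Schechtman, *Affine approximation of Lipschitz functions and nonlinear quotients*, Geom. Funct. Anal. **9** (1999), 1092–1127.
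2. Y. Benyamini and Y. Sternfeld, *Spheres in infinite-dimensional normed spaces are Lipschitz contractible*, Proc. Amer. Math. Soc. **88** (1983), 439–445.
3. J. M. Borwein and H. M. Strojwas, *Tangential approximations*, Nonlinear Anal. **9** (1985), 1347–1366.
4. M. Csörnyei, *Can one squash a space into the plane without squashing?*, Geom. Funct. Anal. **11** (2001), 933–952.
5. A. V. Dmitruk, A. A. Milyutin, and N. P. Osmolovskii, *Lyusternik's theorem and the theory of extrema*, Russian Math. Surveys **35** (1980), no. 6, 11–51.
6. I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.
7. E. Gorelik, *The uniform nonequivalence of $L_p$ and $\ell_p$*, Israel J. Math. **87** (1994), 1–8.
8. L. M. Graves, *Some mapping theorems*, Duke Math. J. **17** (1950), 111–114.
9. A. D. Ioffe, *Metric regularity. Theory and applications – a survey*, arXiv:1505.07920.
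10. W. B. Johnson, J. Lindenstrauss, D. Preiss, and G. Schechtman, *Lipschitz quotients from metric trees and from Banach spaces containing $\ell_1$*, J. Funct. Anal. **194** (2002), 332–346.
11. A. Jourani and L. Thibault, *Verifiable conditions for openness and regularity of multivalued mappings in Banach spaces*, Trans. Amer. Math. Soc. **347** (1995), 1255–1268.
12. L. Ljusternik, *On conditional extrema of functionals*, Mat. Sb. **41** (1934), 390–401.
13. R. Näkki and J. Väisälä, *John disks*, Exposition. Math. **9** (1991), 3–43.
14. A. Petrunin, *PIGTIKAL (puzzles in geometry that I know and love)*, arXiv:0906.0290.
15. B. Randrianantoanina, *On the structure of level sets of uniform and Lipschitz quotient mappings from $\mathbb R^n$ to $\mathbb R$*, Geom. Funct. Anal. **13** (2003), 1329–1358.
16. C.-L. Terng and G. Thorbergsson, *Submanifold geometry in symmetric spaces*, J. Differential Geom. **42** (1995), 665–718.
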